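# A Log-Determinant Difference Is Asymptotically Minimax Exactly on a Lattice of Signal Strengths: Gaussian Canonical Correlation Analysis with Proportional Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The redundancy of a block of $d$ variables in a canonical correlation analysis with $p$ other variables is usually judged by a difference $F$ between the log-determinants of two Wishart matrices. We ask how much better any other rule can do. The data are normal with unknown covariance and $N$ degrees of freedom, where $d/N\to\alpha>0$, $p/N\to\beta>0$ and $\alpha+\beta<1$. The alternative, of unrestricted rank, is that the population version of $F$ is at least a fixed $\Delta>0$. We identify the limit of the minimax sum of error probabilities over all rules. Thresholding $F$ attains this limit if and only if $\Delta$ is an integer multiple of $L=\log\{(1-\alpha)(1-\beta)/(1-\alpha-\beta)\}$. For $\Delta\le L$, the limit has a closed form. For $\Delta\ge L$, the logarithm of the ratio of the two risks has the order of the squared distance from $\Delta/L$ to the integers. Consequently, in choosing between one redundancy model and the full model, the best log-likelihood-based information criterion with a nonrandom penalty can be improved asymptotically exactly when $\Delta/L$ is not an integer.

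**Key words:** Canonical correlation analysis, High-dimensional asymptotics, Information criterion, Minimax lower bound, Wilks' lambda.

## 1. Introduction

Let $X$ and $Y$ be $N\times d$ and $N\times p$ random matrices such that the rows of $(X,Y)$ are independent $N_{d+p}(0,\Psi)$ vectors, with $\Psi$ positive definite and unknown. Write $P$ and $Q$ for the orthogonal projections onto the column spaces of $X$ and $Y$. Both $Y'Y$ and $Y'(I_N-P)Y$ are Wishart matrices, and

$$F=\log|Y'Y|-\log|Y'(I_N-P)Y| \tag{1}$$

is minus the logarithm of Wilks' lambda. If $t=(t_1\ge t_2\ge\cdots)$ lists the squared population canonical correlations, then the population version of $F$ is

$$\delta(t)=-\sum_i\log(1-t_i).$$

Yanagihara, Hashiyama and Fujikoshi (2014) showed that, when $d$ is fixed and $p/N$ has a limit below 1, $F$ equals a known constant plus $\delta(t)+o_p(1)$. They deduced consistency conditions, stated in terms of $\delta(t)$, for log-likelihood-based information criteria (LLBICs) in canonical correlation analysis (CCA). With a suitable penalty, any fixed positive lower bound on $\delta(t)$ is enough in their setting. To see how far such results can go, we keep their measure of signal and let the block grow.

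- **Proportional-dimensional (PD) framework:** $N\to\infty$, $d/N\to\alpha>0$ and $p/N\to\beta>0$, where $\alpha+\beta<1$.

Two constants govern this framework:

$$\eta=\frac{\alpha\beta}{(1-\alpha)(1-\beta)}\in(0,1),\qquad L=-\log(1-\eta). \tag{2}$$

A rule is a measurable function $\phi(X,Y)\in[0,1]$, the probability of declaring $t\neq0$. For $\Delta>0$, its risk is

$$R_N(\phi,\Delta)=\sup_{\Psi:\,t=0}E[\phi]+\sup_{\Psi:\,\delta(t)\ge\Delta}E[1-\phi].$$

We compare two quantities. In both, the rule may depend on $\Delta$.

1. $R_N^*(\Delta)$ is the infimum of the risk over all rules.
2. $R_N^F(\Delta)$ is the infimum over the rules $1\{F>c\}$ with $c$ nonrandom.

Our main finding is that, under the PD framework and for fixed $\Delta$, these have the same limit if and only if $\Delta\in\{L,2L,3L,\dots\}$. We also determine the size of the gap at the other values. As an application, we settle when an LLBIC with a nonrandom penalty is asymptotically minimax for choosing between a redundancy model and the full model.

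Later work on these criteria has treated nonnormal data (Fukui, 2015), strong consistency (Oda *et al.*, 2019) and knock-one-out selection in regression (Bai *et al.*, 2023). These papers concern particular procedures. The null limit of $F$ is in Jiang and Yang (2013), and Bodnar *et al.* (2019) studied linear spectral statistics for independence under alternatives. Ramdas *et al.* (2016) gave a minimax lower bound on the rate of separation, without sharp constants.

Bao *et al.* (2019) showed that $\sqrt\eta$ is the threshold for outlying sample canonical correlations. Du *et al.* (2026) studied the detection threshold for rank one with known marginal covariances. The work closest to ours is Johnstone and Onatski (2020), who obtained the power envelope of invariant tests against a rank-one alternative below $\sqrt\eta$. Onatski *et al.* (2014) treated several spikes in a covariance matrix. The lattice found here comes from competition between alternatives of different ranks with the same $\delta(t)$, and to our knowledge it has not been observed before.

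Two ideas in the proofs are borrowed. Our priors adapt those of Kiefer and Schwartz (1965), who proved that the likelihood ratio test of independence is Bayes and admissible. Identifying a likelihood ratio through its second moment is the method of Janson (1995), used for spiked models by Banerjee and Ma (2022).

Section 2 states the main results, and Section 3 applies them to variable selection. The proofs are in the Appendix.

## 2. Main Results

The law of $(P,Q)$ depends on $\Psi$ only through $t$, and we write $E_t$ for expectation under it. Put $\mu_N=E_0[F]$ and $v=\alpha(1-\alpha)\beta(1-\beta)$. For $k\ge1$, define

$$T_k(P,Q)=\operatorname{tr}\Big[\Big\{\Big(P-\frac dN I_N\Big)\Big(Q-\frac pN I_N\Big)\Big\}^k\Big],\qquad Z_{N,k}=\frac{T_k-E_0[T_k]}{\sqrt{2kv^k}},\qquad \theta_k(t)=\frac{\sum_i t_i^k}{\sqrt{2k\eta^k}}.$$

Let $\Phi$ be the standard normal distribution function. The first theorem is preparatory, and it puts no restriction on the rank (see Appendix A).

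**Theorem 1** *Under the PD framework, the following hold along any sequence of matrices $\Psi$.*

1. *$F-\mu_N-\delta(t)$ has mean zero and variance bounded uniformly in $\Psi$. If $\sum_it_i=O(1)$, it converges in distribution to $N(0,2L)$.*
2. *If $\sum_it_i=O(1)$, then $(Z_{N,k}-\theta_k(t))_{k\le K}\xrightarrow{d}N_K(0,I_K)$ for every fixed $K$.*

*Moreover, for fixed $\Delta>0$,*

$$R_N^F(\Delta)\to R^F(\Delta)=2\Phi\big(-\Delta/\sqrt{8L}\big), \tag{3}$$

*and the threshold $c=\mu_N+\Delta/2$ attains this limit.*

Now consider observing an infinite sequence $Z$ of independent variables $Z_k\sim N(\theta_k,1)$, with expectation denoted by $\mathsf E_\theta$. Let $\mathcal T(\Delta)$ be the set of finite nonincreasing sequences $t$, of any length, with entries in $[0,\sqrt\eta)$ and $\delta(t)\ge\Delta$. Define

$$R^*(\Delta)=\inf_{0\le\psi\le1}\Big\{\mathsf E_0[\psi(Z)]+\sup_{t\in\mathcal T(\Delta)}\mathsf E_{\theta(t)}[1-\psi(Z)]\Big\}. \tag{4}$$

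This value is the limit for all rules, whether invariant or not (see Appendix B).

**Theorem 2** *Under the PD framework, $R_N^*(\Delta)\to R^*(\Delta)$ for every fixed $\Delta>0$. For each $\epsilon>0$, some rule based on $F$ and a fixed number of the $Z_{N,k}$ has limiting risk at most $R^*(\Delta)+\epsilon$.*

Our central result compares (3) and (4) (see Appendix C).

**Theorem 3** *Let $\eta\in(0,1)$ and $L=-\log(1-\eta)$.*

1. *If $0<\Delta\le L$, then*
$$R^*(\Delta)=2\Phi\left(-\sqrt{-\frac18\log\Big\{1-\frac{(1-e^{-\Delta})^2}{\eta}\Big\}}\right). \tag{5}$$
*This is strictly smaller than $R^F(\Delta)$ when $\Delta<L$.*

2. *There is a constant $C\ge1$, depending only on $\eta$, such that for every $\Delta\ge L$,*
$$\frac{u^2}{C}\le\log\frac{R^F(\Delta)}{R^*(\Delta)}\le Cu^2,\qquad u=\min_{r\in\mathbb Z}\Big|\frac\Delta L-r\Big|. \tag{6}$$

Combining the three theorems gives the following.

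**Corollary 1** *Under the PD framework, for fixed $\Delta>0$, $R_N^F(\Delta)-R_N^*(\Delta)\to0$ if and only if $\Delta/L$ is an integer.*

The reason for the lattice can be seen in the sequence problem. Let $\theta_\eta$ be the mean vector produced by a single squared canonical correlation equal to $\eta$. Then

$$2\langle\theta_\eta,\theta(t)\rangle=\delta(t),\qquad\|\theta_\eta\|^2=L/2. \tag{7}$$

Thus $2\langle\theta_\eta,Z\rangle$ plays the part of $F-\mu_N$. It is the optimal statistic only against mean vectors parallel to $\theta_\eta$. These arise only when every nonzero $t_i$ equals $\eta$, and each such $t_i$ contributes exactly $L$ to $\delta(t)$.

By (6), the relative gain between lattice points does not fade as $\Delta$ grows, although it is bounded for fixed $\eta$. Near the boundary $\alpha+\beta=1$, the gain is as large as it can be. Indeed, suppose that $\eta\uparrow1$ and $\Delta\to\infty$ with $\Delta=o(\sqrt L)$, these limits being taken after $N\to\infty$. Then (3) and (5) give

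$$R^F(\Delta)\to1,\qquad R^*(\Delta)\to0.$$

For $\Delta>L$ off the lattice, we have the characterization (4) and the bounds (6), but no closed form.

## 3. Application

### 3.1. Two Candidate Models in CCA

Suppose that we observe $n+1$ independent copies of a normal vector $(x',y')'$, where $x$ has $q$ components and $y$ has $p$. The mean and the positive definite covariance matrix $\Sigma$ are unknown, and $S$ is the sample covariance matrix. Fix a subset $j$ of $\omega=\{1,\dots,q\}$ with $q_j$ elements. In the usual notation for partial covariance matrices, put

$$\delta_j=\log\frac{|\Sigma_{yy\cdot j}|}{|\Sigma_{yy\cdot x}|},\qquad F_{\min}(j)=\log\frac{|S_{yy\cdot j}|}{|S_{yy\cdot x}|}.$$

The redundancy model $j$ of Fujikoshi (1985) holds exactly when $\delta_j=0$. We take the candidates to be $j$ and $\omega$, and set $N=n-q_j$ and $d=q-q_j$.

### 3.2. Selection Rules and Information Criteria

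A selection rule $\hat j\in\{j,\omega\}$ is any function of the observations, possibly randomized. Its risk is

$$\sup_{\delta_j=0}\Pr(\hat j=\omega)+\sup_{\delta_j\ge\Delta}\Pr(\hat j=j). \tag{8}$$

An LLBIC selects the candidate that minimizes $nF_{\min}(\cdot)+m(\cdot)$. The penalty $m$ is nonrandom for the AIC, $\mathrm{AIC_c}$, BIC, CAIC and HQC. The TIC has a random penalty, so it is covered below only by the statements about all selection rules.

### 3.3. Conditions for Optimality

The variables in $j$ and the unknown mean can be removed exactly (see Appendix D).

**Lemma 1** *Let $n\ge p+q$. The infimum of (8) over all selection rules is $R_N^*(\Delta)$. The infimum over LLBICs with nonrandom penalties is $R_N^F(\Delta)$.*

The results of Section 2 therefore carry over.

**Theorem 4** *Suppose that $(N,d,p)$ follows the PD framework, and fix $\Delta>0$.*

1. *Every selection rule has risk at least $R^*(\Delta)-o(1)$, where $R^*(\Delta)>0$, and this bound is attained.*
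2. *If $\Delta/L$ is an integer, the LLBIC with $m(\omega)-m(j)=n(\mu_N+\Delta/2)$ attains it.*
3. *If $\Delta/L$ is not an integer, every LLBIC with a nonrandom penalty has risk at least $R^F(\Delta)-o(1)$, and $R^F(\Delta)>R^*(\Delta)$.*

In particular, a fixed lower bound on $\delta_j$, which is sufficient when $q$ is fixed, is no longer sufficient for any method.

**Corollary 2** *Under the PD framework, some sequence of selection rules has risk tending to 0 at levels $\Delta_n$ if and only if $\Delta_n\to\infty$. In that case an LLBIC does so.*

Necessity follows from Theorem 4, because the risk is nonincreasing in $\Delta$. Sufficiency follows from Theorem 1 and Chebyshev's inequality, with the threshold $\mu_N+\Delta_n/2$.

## Appendix

### A. Proof of Theorem 1

Write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms of a matrix, and $G^+=(G'G)^{-1}G'$. We use two published facts.

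**(F1)** If $G$ is an $N\times m$ standard normal matrix with $N-m\ge4$, then for $x\ge1$,
$$\Pr\{\|G^+\|\ge ex\sqrt N/(N-m+1)\}\le x^{-(N-m+1)}$$
(Halko *et al.*, 2011, prop. 10.4). Hence $E\|G^+\|^8=O(N^{-4})$ for $m=d$ and $m=p$.

**(F2)** If $t=0$, then $P$ and $Q$ are independent and orthogonally invariant, so they are asymptotically real second-order free (Mingo & Popa, 2013). This has two consequences.

- $N^{-1}\operatorname{tr}W\xrightarrow{p}0$ for every nonempty alternating product $W$ of $P-(d/N)I$ and $Q-(p/N)I$.
- The $T_k-E_0[T_k]$ converge jointly to independent $N(0,2kv^k)$ variables.

For exactly proportional dimensions, the second statement is also Theorem 1.3 of Dumitriu and Paquette (2012).

Our statistics depend only on $(P,Q)$, so we may assume that

$$Y=X\Gamma+\mathcal E(I_p-\Gamma'\Gamma)^{1/2}.$$

Here $X$ and $\mathcal E$ are independent standard normal matrices, and $\Gamma$ is the $d\times p$ diagonal matrix with entries $\sqrt{t_i}$. Let $Q_{\mathcal E}$ be the projection onto the column space of $\mathcal E$, and put $s=\sum_it_i\le N$.

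**A variance bound.** Let $f(X,Y)$ be either $\operatorname{tr}\{(PQ)^m\}$ or $\log|Y'Y|$. We claim that

$$\operatorname{Var}\{f(X,Y)-f(X,\mathcal E)\}\le Cs/N. \tag{A.1}$$

In the first case,
$$\nabla_Yf=2m(I-Q)(PQ)^{m-1}P(Y^+)',\qquad\nabla_Xf=2m(I-P)(QP)^{m-1}Q(X^+)'.$$
In the second case, $\nabla_Yf=2(Y^+)'$ and $\nabla_Xf=0$.

Put $\kappa=\max(\|X^+\|,\|Y^+\|,\|\mathcal E^+\|)$. We have the identities

$$Y^+-\mathcal E^+=-Y^+(Y-\mathcal E)\mathcal E^++(Y'Y)^{-1}(Y-\mathcal E)'(I-Q_{\mathcal E}),$$
$$Q-Q_{\mathcal E}=\{(I-Q_{\mathcal E})(Y-\mathcal E)Y^+\}'+(I-Q)(Y-\mathcal E)\mathcal E^+.$$

They give

$$\|Y^+-\mathcal E^+\|_{\rm F}\le2\kappa^2\|Y-\mathcal E\|_{\rm F},\qquad\|Q-Q_{\mathcal E}\|_{\rm F}\le2\kappa\|Y-\mathcal E\|_{\rm F}. \tag{A.2}$$

Thus each gradient has operator norm at most $C\kappa$. It changes by at most $C\kappa^2\|Y-\mathcal E\|_{\rm F}$ in Frobenius norm when $Y$ is replaced by $\mathcal E$.

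Both $\Gamma$ and $I-(I-\Gamma'\Gamma)^{1/2}$ have Frobenius norm at most $\sqrt s$. By the chain rule, the gradient of $f(X,Y)-f(X,\mathcal E)$ with respect to $(X,\mathcal E)$ has Frobenius norm at most
$$C\kappa^2\|Y-\mathcal E\|_{\rm F}+C\kappa\sqrt s.$$
Since $E\|Y-\mathcal E\|_{\rm F}^4\le C(Ns)^2$, (F1) and the Gaussian Poincaré inequality prove (A.1). That inequality applies because the functions are smooth outside an algebraic set of codimension at least two.

**Part 1.** Because $(I-P)X=0$,

$$F=\delta(t)+\log\frac{|\mathcal E'\mathcal E|}{|\mathcal E'(I-P)\mathcal E|}+\big(\log|Y'Y|-\log|\mathcal E'\mathcal E|\big).$$

The last term has mean zero, and its variance is at most $Cs/N$.

The middle term is distributed as $-\sum_{i=1}^p\log B_i$, with independent $B_i\sim\mathrm{Beta}((N-d-i+1)/2,d/2)$. Its mean is $\mu_N$, and its variance is

$$\sum_{i=1}^p\Big\{\frac2{N-d-i+1}-\frac2{N-i+1}\Big\}+O(N^{-1})\to2L.$$

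Its cumulant of order $m\ge3$ is $O(N^{2-m})$. This proves part 1.

For (3), an alternative with $\delta(t)=\Delta$ shows that no threshold has limiting risk below $2\Phi(-\Delta/\sqrt{8L})$. Conversely, any sequence of alternatives has a subsequence along which $\delta(t)$ converges in $[\Delta,\infty]$. If the limit is finite, then $s\le\delta(t)$ is bounded and the normal limit applies. Otherwise Chebyshev's inequality applies. Hence the threshold $\mu_N+\Delta/2$ attains (3).

**Part 2.** Apart from a constant, $T_k$ is a combination of the $\operatorname{tr}\{(PQ)^m\}$, $1\le m\le k$, with bounded coefficients. Put $c_0=(1-\alpha)(1-\beta)$, so that $c_0/\sqrt v=\eta^{-1/2}$. By (A.1) and (F2), it suffices to prove that

$$E_t[T_k]-E_0[T_k]=c_0^k\sum_it_i^k+o(1). \tag{A.3}$$

Replace the columns of $\mathcal E$ by those of $Y$ one at a time. At step $i\le\min(d,p)$, let $x$ and $y$ be the $i$th columns of the two current matrices. Let $P_-$ and $Q_-$ be the projections for the other columns, which are independent of $(x,y)$. Then
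$$P=P_-+aa',\qquad Q=Q_-+bb',$$
where $a$ and $b$ are the unit vectors along $(I-P_-)x$ and $(I-Q_-)y$.

Consider $E[T_k(P,Q)-T_k(P_-,Q_-)]$ when corresponding entries of $x$ and $y$ have correlation $\rho$. It is even in $\rho$, so we denote it by $G_i(\rho^2)$. The left side of (A.3) equals $\sum_i\{G_i(t_i)-G_i(0)\}$.

Put $\dot P=P_--(d/N)I$ and $\dot Q=Q_--(p/N)I$. Expanding the $2k$ factors expresses $T_k(P,Q)-T_k(P_-,Q_-)$ as a sum of $4^k-1$ products. Each factor in such a product has one of the forms

$$a'\dot Q(\dot P\dot Q)^ma,\qquad b'\dot P(\dot Q\dot P)^mb,\qquad a'(\dot Q\dot P)^mb\qquad(m\ge0). \tag{A.4}$$

Given $P_-$ and $Q_-$, each product is an inner product $\langle f(x),g(y)\rangle$ of tensor-valued functions of norm at most 1. Expanding in Hermite components shows that its expectation is $\sum_l\rho^l\langle f_l,g_l\rangle_{L^2}$, where $\sum_l|\langle f_l,g_l\rangle_{L^2}|\le1$. Hence $G_i$ extends analytically to the unit disk and is bounded there by $4^k$.

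We next find the limit of $G_i$. By (A.2), $\|Q_--Q_{\mathcal E}\|_{\rm F}=O_p(1)$ uniformly in $i$. So (F2) shows that every nonempty alternating product of $\dot P$ and $\dot Q$ has normalized trace $o_p(1)$.

For a fixed matrix $W$ with $\|W\|\le1$, the form $x'Wy/N$ has mean $\rho\operatorname{tr}W/N$ and variance at most $2/N$. The same holds for $x'Wx/N$ and $y'Wy/N$ with $\rho=1$. Now substitute
$$I-P_-=(1-d/N)I-\dot P,\qquad I-Q_-=(1-p/N)I-\dot Q$$
into the resulting traces. Every form in (A.4) is $o_p(1)$, except that $a'b=\rho\sqrt{c_0}+o_p(1)$.

Only the product $(a'b)^{2k}$ survives. Therefore $G_i(z)\to c_0^kz^k$ uniformly in $i$ and $z\in[0,1]$. By Vitali's theorem, the derivatives converge uniformly in $i$ and $z\in[0,1/2]$. It follows that

$$\sup_i\sup_{0<z\le1}z^{-1}\big|G_i(z)-G_i(0)-c_0^kz^k\big|\to0.$$

Taking $z=t_i$ and summing proves (A.3), because $s=O(1)$. ∎

### B. Proof of Theorem 2

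**Upper bound.** Fix $\epsilon>0$ and a function $\psi$ in (4). We combine three rules.

First, let $\phi_1=1\{F>\mu_N+M/2\}$. By Theorem 1, for large $M$ its error is at most $\epsilon$ both when $t=0$ and when $\delta(t)\ge M$.

Second, put $H_K=\sum_{k\le K}1/(2k)$, choose $K$ with $\Phi(-\sqrt{H_K}/4)\le\epsilon$, and let

$$\psi_2(Z)=1\Big\{\sum_{k\le K}Z_k/\sqrt{2k}>H_K/4\Big\}.$$

In the sequence problem, this sum has variance $H_K$. Its mean is at least $H_K/2$ whenever $t_1\ge\tau=2^{-1/K}\sqrt\eta$. So the error of $\psi_2$ is at most $\epsilon$ for these $t$ and for $t=0$.

Third, suppose that $\delta(t)\le M$ and $t_1\le\tau$. Then $\sum_it_i^k\le M\tau^{k-1}$, so $\|\theta(t)\|\le B$ for some constant $B$. Choose a continuous $[0,1]$-valued function $\psi_3$ of finitely many coordinates with $\mathsf E_0(\psi_3-\psi)^2\le\epsilon^2e^{-B^2}$. The Cauchy–Schwarz inequality gives $|\mathsf E_\theta(\psi_3-\psi)|\le\epsilon$ whenever $\|\theta\|\le B$.

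Use the rule $\max\{\phi_1,\psi_2(Z_N),\psi_3(Z_N)\}$, where $Z_N=(Z_{N,k})_{k\ge1}$. Theorem 1 and a subsequence argument give
$$E_t[\psi_i(Z_N)]-\mathsf E_{\theta(t)}[\psi_i]\to0\qquad(i=2,3),$$
uniformly over $\delta(t)\le M$. The limiting risk therefore exceeds that of $\psi$ by at most $4\epsilon$.

**Lower bound.** We need two lemmas, proved in Appendices E and F. Let $\Lambda_t$ be the density of $(P,Q)$ under $t$ with respect to its law under $t=0$.

**Lemma B.1** *Fix $r$ and $t\in[0,\sqrt\eta)^r$. Then $E_0[\Lambda_t^2]$ is bounded for large $N$, and under the null law,*
$$(Z_N,\Lambda_t)\xrightarrow{d}(Z,\ell_t(Z)),\qquad\ell_t(Z)=\exp\{\langle\theta(t),Z\rangle-\|\theta(t)\|^2/2\},$$
*where the $Z_k$ are independent standard normal variables.*

For an $r\times r$ matrix $\Gamma$, let $t(\Gamma)$ list its squared singular values. Call a probability density $\pi$ on such matrices *admissible* if it is invariant under left and right orthogonal multiplication and vanishes unless $t(\Gamma)\in\mathcal T(\Delta)$.

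**Lemma B.2** *Fix $r$. For any rules $\phi_N$, there are rules $\bar\phi_N(P,Q)$ such that*
$$E_0[\bar\phi_N]\le\sup_{t=0}E[\phi_N]+o(1)$$
*and, for every admissible $\pi$,*
$$\int E_{t(\Gamma)}[1-\bar\phi_N]\,\pi(\Gamma)\,d\Gamma\le\sup_{\delta(t)\ge\Delta}E[1-\phi_N]+o(1).$$

Take any rules $\phi_N$ and any subsequence along which their two worst-case errors converge, say to $e_0$ and $e_1$. We must show that $e_0+e_1\ge R^*(\Delta)$.

Fix $r$. Along a further subsequence, $(\bar\phi_N,Z_N)\xrightarrow{d}(\Upsilon,Z)$ under the null law. Put $\psi_r(Z)=E[\Upsilon\mid Z]$. By Lemma B.1 and uniform integrability, for every $t\in[0,\sqrt\eta)^r$,

$$E_t[\bar\phi_N]=E_0[\bar\phi_N\Lambda_t]\to E[\Upsilon\ell_t(Z)]=\mathsf E_{\theta(t)}[\psi_r].$$

Lemma B.2 and dominated convergence give

$$\mathsf E_0[\psi_r]\le e_0,\qquad\int\mathsf E_{\theta(t(\Gamma))}[1-\psi_r]\,\pi(\Gamma)\,d\Gamma\le e_1.$$

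Let $t\in\mathcal T(\Delta)$ have length $r$, with zeros allowed. For small $\epsilon$, the uniform density on $\{\Gamma:t_i<t_i(\Gamma)<t_i+\epsilon\text{ for all }i\}$ is admissible. The map $t\mapsto\theta(t)\in\ell^2$ is continuous on $[0,\sqrt\eta)^r$. Letting $\epsilon\to0$ gives $\mathsf E_{\theta(t)}[1-\psi_r]\le e_1$.

Finally, take a weak-* limit point $\psi$ of the $\psi_r$, as $r\to\infty$, in $L^\infty$ of the null law. It satisfies $\mathsf E_0[\psi]\le e_0$ and $\mathsf E_{\theta(t)}[1-\psi]\le e_1$ for all $t\in\mathcal T(\Delta)$. ∎

### C. Proof of Theorem 3

For finite sequences $t$ and $\tilde t$ with entries in $[0,\sqrt\eta)$,

$$\langle\theta(t),\theta(\tilde t)\rangle=-\frac12\sum_{i,l}\log\Big(1-\frac{t_i\tilde t_l}{\eta}\Big). \tag{C.1}$$

This implies (7). The Neyman–Pearson lemma gives

$$R^*(\Delta)\ge2\Phi(-\|\theta(t)\|/2)\qquad(t\in\mathcal T(\Delta)). \tag{C.2}$$

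Put $\sigma=\|\theta_\eta\|=\sqrt{L/2}$ and $h=\Delta/\sqrt{8L}$, so that $R^F(\Delta)=2\Phi(-h)$.

**Part 1.** Let $\tau=1-e^{-\Delta}\le\eta$, and let $\theta_\tau$ correspond to the one-term sequence $(\tau)\in\mathcal T(\Delta)$. For any $t\in\mathcal T(\Delta)$, the function $z\mapsto\prod_i(1-zt_i)$ is convex on $[0,1]$. Hence on that interval,

$$\prod_i(1-zt_i)\le1-z+ze^{-\delta(t)}\le1-z\tau.$$

Taking $z=\tau/\eta$ and using (C.1) gives $\langle\theta_\tau,\theta(t)\rangle\ge\|\theta_\tau\|^2$. The rule $1\{\langle\theta_\tau,Z\rangle>\|\theta_\tau\|^2/2\}$ therefore has risk $2\Phi(-\|\theta_\tau\|/2)$. Together with (C.2), this proves (5).

If $\Delta<L$, then $\theta_\tau$ is not parallel to $\theta_\eta$. So $\|\theta_\tau\|>\langle\theta_\tau,\theta_\eta\rangle/\sigma=2h$, which is the strict inequality.

**Part 2, right inequality.** From now on $\Delta\ge L$, so $h\ge\sigma/2$. All constants depend only on $\eta$.

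Let $f$ be the fractional part of $\Delta/L$. Take $t$ to consist of $\lfloor\Delta/L\rfloor$ entries equal to $\eta$ and one entry equal to $1-e^{-fL}$. Then $\delta(t)=\Delta$ and

$$\theta(t)=(\Delta/L)\theta_\eta+w_f,\qquad w_f=\theta_{1-e^{-fL}}-f\theta_\eta.$$

By (7), $w_f$ is orthogonal to $\theta_\eta$. The map $f\mapsto w_f$ is Lipschitz from $[0,1]$ to $\ell^2$, since $\eta<\sqrt\eta$, and it vanishes at both endpoints. Hence $\|w_f\|\le Cu$, and

$$\|\theta(t)\|/2=\sqrt{h^2+\|w_f\|^2/4}\le h+Cu^2/h.$$

Since $\Phi'(z)/\Phi(-z)\le z+1$ for $z\ge0$, (C.2) gives $R^*(\Delta)\ge e^{-Cu^2}R^F(\Delta)$.

**Part 2, left inequality.** We construct a better rule. It uses two linear functionals of $\theta(t)$ that nearly count the entries of $t$ close to $\eta$.

Let $\chi(z)=1-(1-z/\eta)^2$. Considering $z\le\eta/2$ and $z>\eta/2$ separately shows that

$$|\chi(z)-1\{z>\eta/2\}|\le8\eta^{-3}z(z-\eta)^2\qquad(z\ge0).$$

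Define

$$J_1=\frac{\delta(t)}L-\sum_i\chi(t_i),\qquad J_2=8\eta^{-3}\sum_it_i(t_i-\eta)^2,\qquad m=\#\{i:t_i>\eta/2\}.$$

Then

$$|\delta(t)/L-m-J_1|\le J_2. \tag{C.3}$$

We have $J_i=\langle v_i,\theta(t)\rangle$ for fixed vectors $v_1,v_2\in\ell^2$. They are linearly independent, since $v_1$ has infinitely many nonzero coordinates and $v_2$ has three. Both are orthogonal to $\theta_\eta$, since $J_1=J_2=0$ at $t=(\eta)$.

Write $\Delta/L=r+su$, with $r$ an integer and $s=\pm1$. For $t\in\mathcal T(\Delta)$, put $y=\{\delta(t)-\Delta\}/L\ge0$.

Choose an orthonormal basis of $\operatorname{span}(v_1,v_2)$ whose first vector is $\lambda(sv_1+v_2)$ with $\lambda>0$. Let $V\sim N_2(\nu,I_2)$ be the coordinates of $Z$ in this basis. Then $V$ is independent of $\zeta=\langle\theta_\eta,Z\rangle/\sigma$. The variable $\zeta$ is $N(0,1)$ under the null and $N(2h+\sigma y,1)$ under $t$.

Inequality (C.3) leaves two cases.

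- If $m=r$, then $\nu_1=\lambda(sJ_1+J_2)\ge\lambda(u-y)$.
- If $m\ne r$, then $C\|\nu\|\ge|J_1|+J_2\ge1/2-y$.

So there is $c_1\in(0,1]$ such that $y\le1/4$ and $\|\nu\|\le c_1$ together force the first case. Put $A=2/(1-e^{-c_1^2/4})$ and

$$g(V)=e^{1/2}\sin V_1+A\big(1-2e^{-\|V\|^2/2}\big),$$

so that

$$\mathsf E[g]=\sin\nu_1+A\big(1-e^{-\|\nu\|^2/4}\big).$$

This expectation is 0 under the null, and it is always at least $-1$. It is at least 1 when $\|\nu\|>c_1$. When $\|\nu\|\le c_1$ and $y\le1/4$, it is at least $\min(\nu_1/2,\nu_1)\ge\lambda u/2-\lambda y$. With $c_2=\min(\lambda/2,1)$ and $C_2=\max(\lambda,6)$, we conclude that

$$\mathsf E_{\theta(t)}[g]\ge c_2u-C_2y\qquad(t\in\mathcal T(\Delta)). \tag{C.4}$$

Let $G=\sup|g|\ge1$, and take $\epsilon\ge0$ with $3\epsilon G\le1$ and $\epsilon C_2\le\sigma^2/2$. Our rule is

$$\psi=1\{\zeta+\epsilon g(V)/h>h\}.$$

Its null error is $\mathsf E_0\Phi(-h+\epsilon g/h)$. Its error under $t$ is at most $\mathsf E_{\theta(t)}\Phi(-h-w/h)$, where

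$$w=\min(\sigma hy,\,2\epsilon G)+\epsilon g(V).$$

Here $|w|\le3\epsilon G$. Also $\mathsf E_{\theta(t)}[w]\ge\epsilon c_2u$. This follows from (C.4) and $\sigma h\ge\sigma^2/2$ if the minimum is its first term, and from $g\ge-G$ otherwise.

For $|z|\le1$ and $h\ge\sigma/2$, Taylor's theorem gives

$$\Phi(-h-z/h)\le\Phi(-h)+(-z+Cz^2)\,\Phi'(h)/h.$$

Adding the two errors, we obtain

$$R^*(\Delta)\le2\Phi(-h)-(\epsilon c_2u-C\epsilon^2)\,\Phi'(h)/h.$$

Take $\epsilon$ to be a small constant multiple of $u$, and use $\Phi'(h)/h\ge\Phi(-h)$. Then $R^*(\Delta)\le(1-u^2/C)R^F(\Delta)$, which proves the left inequality. ∎

### D. Proof of Lemma 1

Let $D$ be the $(n+1)\times(q_j+1)$ matrix formed by a column of ones and the observations of the variables in $j$. Rotate the observations of the other $d+p$ variables by an orthogonal matrix depending on $D$. The data become $D$, a pair $(X,Y)$ as in Section 1, and

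$$M=(D'D)^{1/2}\Theta+G\Psi^{1/2}.$$

Here $\Psi$ is the partial covariance matrix, $\Theta$ is an unrestricted matrix of regression coefficients, and $G$ is standard normal. The three objects $D$, $G$ and $(X,Y)$ are independent.

We have $\delta_j=\delta(t)$ and $F_{\min}(j)=F$. An LLBIC chooses $\omega$ when $F>\{m(\omega)-m(j)\}/n$, which proves the second assertion. Every rule $\phi(X,Y)$ is a selection rule, so the infimum of (8) is at most $R_N^*(\Delta)$.

Conversely, take a selection rule $\phi(X,Y,D,M)$. Let the variables in $j$ be standard normal, and give $\Theta$ independent $N(0,a^2)$ entries. Define $\phi_a(X,Y)$ as the average of $\phi(X,Y,D,(D'D)^{1/2}\Theta)$ over $D$ and $\Theta$.

For each fixed $\Psi$, the total variation distance between $(D,M)$ and $(D,(D'D)^{1/2}\Theta)$ tends to 0 as $a\to\infty$. Thus $E[\phi_a]$ differs by $o(1)$ from an average of $E[\phi]$ over parameters with the same $\delta_j$. Any weak-* limit point of the $\phi_a$ is therefore a rule based on $(X,Y)$ whose risk is at most that of $\phi$. ∎

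### E. Proof of Lemma B.1

Write $[A]$ for the column space of $A$. Let $\mathcal G$ be the set of $r$-planes in $\mathbb R^N$ with its uniform probability measure. We may assume that $t_1=\max_it_i>0$.

Let $A$ and $B$ be jointly normal $N\times r$ matrices, each standard normal, such that corresponding entries of the $i$th columns have correlation $\sqrt{t_i}$ and all other pairs are uncorrelated. Let $k_t$ be the density of $([A],[B])$ on $\mathcal G^2$.

In the canonical form of Appendix A, these matrices are the first $r$ columns of $X$ and $Y$. Given them, $[X]$ and $[Y]$ are independent and uniform among the subspaces containing $[A]$ and $[B]$. Consequently,

$$\Lambda_t(P,Q)=E[k_t(\mathcal A,\mathcal B)\mid P,Q], \tag{E.1}$$

where $\mathcal A$ and $\mathcal B$ are independent uniform $r$-planes in the ranges of $P$ and $Q$.

Let $w_m$ be the density on $\mathcal G^2$ of two conditionally independent uniform $r$-planes in a common uniform $m$-plane. Squaring (E.1) gives

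$$E_0[\Lambda_t^2]=E\big[w_d([A],[\tilde A])\,w_p([B],[\tilde B])\big], \tag{E.2}$$

where $(\tilde A,\tilde B)$ is an independent copy of $(A,B)$.

For $m\ge2r$, an $r\times r$ corner $M$ of a Haar orthogonal matrix of order $m$ has density $\gamma_m|I-M'M|^{(m-2r-1)/2}$ on $\|M\|<1$ (Eaton, 1989, chap. 7). The normalizing constant is defined for large real $m$ and satisfies $\gamma_m\sim(m/2\pi)^{r^2/2}$. If $M$ is the matrix of inner products between orthonormal bases of the two planes, it follows that

$$w_m=\frac{\gamma_m}{\gamma_N}|I-M'M|^{-(N-m)/2},\qquad\int w_m^a=\Big(\frac{\gamma_m}{\gamma_N}\Big)^a\frac{\gamma_N}{\gamma_{N-a(N-m)}}. \tag{E.3}$$

In particular, $\|w_d\|_a=O(1)$ for $1\le a<1/(1-\alpha)$, and $\|w_p\|_b=O(1)$ for $1\le b<1/(1-\beta)$.

**Uniform integrability.** Let $f$ and $g$ be nonnegative orthogonally invariant kernels on $\mathcal G^2$. We claim that, if $a,b>1$ and $(a-1)(b-1)\ge t_1^2$, then

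$$E\big[f([A],[\tilde A])\,g([B],[\tilde B])\big]\le\|f\|_a\|g\|_b. \tag{E.4}$$

An invariant kernel depends only on principal angles, so it is symmetric. The composition $*$ of invariant kernels is again invariant, so such kernels commute. The left side of (E.4) is therefore
$$\int f\cdot(k_t*g*k_t)=\int f\cdot(k_t*k_t*g).$$

Nelson's (1973) inequality states that conditional expectation between standard normal vectors with coordinatewise correlation $\rho$ is a contraction from $L^b$ to $L^{1+(b-1)/\rho^2}$. Smaller correlations are covered by composing with a further contraction. By Jensen's inequality, the operator with kernel $k_t$ has the same property with $\rho^2=t_1$.

Its square thus contracts $L^b$ into $L^{1+(b-1)/t_1^2}$. This exponent is at least $a/(a-1)$. Apply Hölder's inequality in the first argument of the kernels. By invariance, the resulting norms do not depend on the second argument, and (E.4) follows.

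Since $t_1^2<\eta$, we can choose such $a$ and $b$, and $\epsilon>0$, with
$$a(1+\epsilon)<1/(1-\alpha),\qquad b(1+\epsilon)<1/(1-\beta).$$
Applying (E.4) to $w_d^{1+\epsilon}$ and $w_p^{1+\epsilon}$ shows that the product in (E.2) is uniformly integrable.

**The limit.** The entries of $N^{-1/2}(A'\tilde A,B'\tilde B)$ converge to independent pairs $(g_{il},h_{il})$ of standard normal variables with correlation $\sqrt{t_it_l}$. By (E.2), (E.3) and (C.1),

$$E_0[\Lambda_t^2]\to\prod_{i,l}\sqrt{\alpha\beta}\;E\exp\Big\{\frac{(1-\alpha)g_{il}^2+(1-\beta)h_{il}^2}2\Big\}=\prod_{i,l}\Big(1-\frac{t_it_l}\eta\Big)^{-1/2}=e^{\|\theta(t)\|^2}.$$

Let $(Z,\Lambda)$ be any subsequential limit of $(Z_N,\Lambda_t)$ under the null law. Theorem 1 and uniform integrability give $E[\Lambda\mid Z]=\ell_t(Z)$. Fatou's lemma gives
$$E[\Lambda^2]\le e^{\|\theta(t)\|^2}=E[\ell_t(Z)^2].$$
Hence $\Lambda=\ell_t(Z)$ almost surely. ∎

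### F. Proof of Lemma B.2

Given any random pair $(A,B)$ of $N\times r$ matrices, generate data by

$$X=AU'+X_1(I_d-UU'),\qquad Y=BV'+Y_1(I_p-VV'). \tag{F.1}$$

Here $U$ and $V$ are uniform orthonormal $r$-frames, and $X_1$ and $Y_1$ are standard normal. These four are independent of each other and of $(A,B)$.

Suppose that the rows of $(A,B)$ are independent with a common nonsingular centered normal law. Then, given $U$ and $V$, the data follow the model of Section 1 with the same nonzero canonical correlations. We first find nonnormal laws of $(A,B)$ for which the lemma is exact, and then approximate them by mixtures of normal laws.

**The exact construction.** Let $\nu_m$ have density proportional to $|A'A|^{-m/2}$ with respect to the standard normal law. Under $\nu_m$, $A'A\sim W_r(N-m,I_r)$ is independent of the uniform frame $A(A'A)^{-1/2}$. Let $\mathbb M_t$ have density $k_t([A],[B])$ with respect to $\mathbb M_0=\nu_d\otimes\nu_p$.

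Under $\mathbb M_0$, the pairs $(X,U)$ and $(Y,V)$ are independent, and $(P,Q)$ has its null law. Given $X$, the density of $U$ is proportional to $|U'X'XU|^{-d/2}$. This is the matrix angular central Gaussian density (Chikuse, 1990). Under it, $[U]$ is distributed as the span of $r$ independent $N_d(0,(X'X)^{-1})$ vectors.

Hence, given $X$, the plane $[A]=[XU]$ is uniform in $[X]$. The same holds for $[B]$ given $Y$. By (E.1), $E_{\mathbb M_0}[k_t\mid X,Y]=\Lambda_t(P,Q)$. Setting $\bar\phi_N=E_{\mathbb M_0}[\phi_N\mid P,Q]$, we obtain

$$E_{\mathbb M_t}[\phi_N]=E_0[\bar\phi_N\Lambda_t]=E_t[\bar\phi_N]. \tag{F.2}$$

It remains to approximate $\mathbb M_\pi=\int\mathbb M_{t(\Gamma)}\pi(\Gamma)d\Gamma$ in total variation by normal mixtures with $\delta(t)\ge\Delta$, and $\mathbb M_0$ by normal mixtures with $t=0$.

All laws involved are invariant under simultaneous left rotation of $A$ and $B$. It is therefore enough to compare the laws of the Gram matrix of $(A,B)$, for which we use the coordinates

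$$\xi=\sqrt N\Big(\frac{A'A}{N-d}-I,\ \frac{B'B}{N-p}-I\Big),\qquad\hat\Gamma=(A'A)^{-1/2}A'B(B'B)^{-1/2}.$$

**The normal mixture.** Draw $\Gamma\sim\pi$. Let $(A_0,B_0)$ have independent $N_{2r}(0,\Omega)$ rows, and put

$$\Omega=\begin{pmatrix}I&\Gamma\\\Gamma'&I\end{pmatrix},\qquad\Xi=\sqrt N\Big\{\frac{(A_0,B_0)'(A_0,B_0)}N-\Omega\Big\}.$$

Let $C_\Gamma$ be the covariance of the diagonal blocks $(\Xi_{11},\Xi_{22})$ given $\Gamma$. Let $C_*$ be the limiting covariance of $\xi$ under $\mathbb M_0$.

In the singular bases of $\Gamma$, the difference $C_*-C_\Gamma$ splits into one block for each matrix position $i\le l$. That block is

$$(1+1\{i=l\})\begin{pmatrix}\alpha/(1-\alpha)&-\sqrt{t_it_l}\\-\sqrt{t_it_l}&\beta/(1-\beta)\end{pmatrix},$$

which is positive definite because $t_it_l<\eta$.

Given $\Gamma$, we can therefore draw symmetric matrices $H=(H_1,H_2)\sim N(0,C_*-C_\Gamma)$, independently of $(A_0,B_0)$. Set

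$$A=\sqrt{1-d/N}\,A_0\,e^{H_1/(2\sqrt N)},\qquad B=\sqrt{1-p/N}\,B_0\,e^{H_2/(2\sqrt N)}. \tag{F.3}$$

Given $\Gamma$ and $H$, this is a normal sample with squared canonical correlations $t(\Gamma)\in\mathcal T(\Delta)$.

**Comparison of the laws.** Fix $\Gamma$ and $H$. By Stirling's formula, the density of $\Xi$ converges locally uniformly to a nonsingular normal density.

Put $\zeta=\sqrt N(\hat\Gamma-\Gamma)$. The map $\Xi\mapsto(\xi,\zeta)$ is one-to-one. It converges in $C^1$ on compact sets to the invertible affine map

$$\Xi\mapsto\big(\Xi_{11}+H_1,\ \Xi_{22}+H_2,\ \Xi_{12}-\tfrac12\Xi_{11}\Gamma-\tfrac12\Gamma\Xi_{22}\big).$$

By Scheffé's lemma and integration over $H$ and $\Gamma$, the triple $(\xi,\zeta,\Gamma)$ converges in total variation to a law with a density. The $(\xi,\Gamma)$-marginal of this limit is $N(0,C_*)\otimes\pi$.

The maps $(\xi,\zeta,\Gamma)\mapsto(\xi,\zeta,\Gamma+\zeta/\sqrt N)$ preserve Lebesgue measure and tend to the identity locally uniformly. They therefore change a fixed integrable density by $o(1)$ in $L^1$. Thus under (F.3),

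$$(\xi,\hat\Gamma)\to N(0,C_*)\otimes\pi\quad\text{in total variation}. \tag{F.4}$$

Under $\mathbb M_\pi$, the variables $\xi$ and $\hat\Gamma$ are independent, and $\xi\to N(0,C_*)$ in total variation.

Moreover, the law of $\hat\Gamma$ under $\mathbb M_\pi$ is the same as when it is computed from $(A_0,B_0)$. Indeed, both laws are invariant under left and right rotations, and their singular values have the same law by the definition of $k_t$. The preceding argument with $H=0$ shows that this law tends to $\pi$ in total variation. Hence (F.4) also holds under $\mathbb M_\pi$, which is the required approximation.

For $\mathbb M_0$, use (F.3) with $\Gamma=0$. Then $A$ and $B$ are independent and each is invariant under left rotations, as under $\mathbb M_0$. So only the laws of $\xi$ need to be compared, and both tend to $N(0,C_*)$ in total variation.

Passing through (F.1) cannot increase total variation distance. The lemma now follows from (F.2). ∎
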